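# When Is Linear-Programming Decoding of Nonbinary Linear Codes Exact?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A parity-check matrix is called exact if its linear-programming (LP) decoding polytope is the convex hull of the codewords. Cycle-free matrices are known to be exact, and in the binary case many other matrices are exact as well. The nonbinary case is shown to be very different. Over every finite ring other than $\mathbb F_2$ and $\mathbb F_4$, a matrix whose nonzero entries are units and whose rows have weight at least three is exact if and only if some of its rows form a cycle-free parity-check matrix of the same code. It follows that a linear code over $\mathbb F_q$, $q\ne2,4$, has an exact matrix, with any number of redundant rows, if and only if it has a cycle-free Tanner graph. The field $\mathbb F_4$ is a true exception: there, a code has an exact matrix if and only if its matroid is series-parallel. Auxiliary code symbols are also studied. Over every finite ring with at least three elements, and for checks with unit coefficients, they can make decoding exact precisely when they can make the Tanner graph cycle-free. Every such $[n,k]$ code with $k\ge1$ has minimum distance at most $2n/(k+1)$.

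**Keywords:** Linear-programming decoding, pseudocodewords, cycle-free Tanner graphs, codes over rings, series-parallel matroids.

## I. Introduction

*Linear-programming* (LP) decoding [1] replaces the convex hull of a code by an intersection of polytopes, one for each parity check. Flanagan, Skachek, Byrne and Greferath [2] extended the method to linear codes over finite rings. They proved that nothing is lost when the Tanner graph is a tree, so that LP decoding is then *maximum-likelihood* (ML) decoding. When the graph has cycles, the relaxation may have additional vertices, called *pseudocodewords*, and one may try to remove them by adding redundant checks. We ask for which nonbinary codes all of them can be removed.

For binary codes the answer is known. Barahona and Grötschel [3], building on work of Seymour [4], characterized the codes in question by three excluded minors. Kashyap [5] studied them under the name *geometrically perfect* codes. The class is much larger than that of cycle-free codes; for instance, it contains the cycle code of every graph. The pseudocodeword-free matrices of binary cycle-free codes were described in [6].

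For larger alphabets, polyhedral work on LP decoding has concentrated on a single check [7], [8], [9]. The closest classification known to us is that of Abdi and Lee [10], who determined the subspaces of $\mathbb F_q^n$ whose indicator vectors form an ideal clutter. Their answer also singles out $q=2$ and $q=4$. However, idealness concerns covering inequalities with coefficients $0$ and $1$, and does not involve parity checks. In graph partitioning, Chopra [11] showed that the cycle inequalities suffice for series-parallel graphs. We are not aware of a nonbinary counterpart of the theorem of [3].

In this work we give one for every finite field. If $q\neq2,4$, redundant checks can remove all pseudocodewords only when the code has a cycle-free Tanner graph. We deduce this from a converse to the tree theorem of [2] which holds over every finite ring other than $\mathbb F_2$ and $\mathbb F_4$. For matrices whose nonzero entries are units and whose rows have weight at least three, the relaxation is exact only if a cycle-free parity-check matrix is already present among the rows. Over $\mathbb F_4$ the class is strictly larger, and consists of the codes with a series-parallel matroid.

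The cascaded polytope of [2] uses auxiliary symbols, each private to one original check, and these leave the relaxation unchanged. We allow auxiliary symbols to be shared arbitrarily. For checks with unit coefficients over any finite ring with at least three elements, we determine the codes for which the relaxation can then be made exact. Over fields, the outcome is as follows.

| Field | Exact with redundant checks | Exact with auxiliary symbols also |
|---|---|---|
| $\mathbb F_4$ | series-parallel codes | series-parallel codes |
| $\mathbb F_q$, $q\ne2,4$ | cycle-free codes | series-parallel codes |

In the second row, the class of cycle-free codes is not closed under puncturing. Thus, unlike the classes in [3] and [10], it has no description by excluded minors.

The remainder of the paper proceeds as follows. Section II fixes notation and states the known results that we use. Section III gives two sufficient conditions for a point to satisfy a check. Representations with auxiliary symbols are classified in Section IV. Section V constructs a pseudocodeword for a code of length six, from which the main theorem is derived in Section VI. The field $\mathbb F_4$ is treated in Section VII. Section VIII relates exactness to error rates, and Section IX lists open problems.

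## II. General Settings

Let $\mathfrak R$ be a finite ring with identity, not necessarily commutative, with $q\ge2$ elements. A *code* on a finite set of positions $E$ is a left submodule $\mathcal C\subseteq\mathfrak R^E$. Its restriction to $S\subseteq E$ is written $\mathcal C|_S$.

A word $c$ satisfies the *check* $h$ if $\sum_i c_ih_i=0$. The *weight* of $h$ is the size of its support. A check or a matrix has *unit coefficients* if each of its nonzero entries is a unit; over a field this always holds. The rows of a matrix $\mathcal H$ are regarded as checks, and they need not be independent. We call $\mathcal H$ *cycle-free* if its Tanner graph is a forest.

A *point* $f$ assigns a probability distribution $f_i$ on $\mathfrak R$ to each position $i$. (In [2] the probability of $0$ is omitted from the coordinates, which makes no difference.) A *coupling* of $f$ is a random word with marginals $f_i$. We say that $f$ *passes* $h$ if some coupling of $f$ always satisfies $h$.

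The two polytopes of [2] can now be described. The set $\mathcal K(\mathcal C)$ consists of the points having a coupling which always lies in $\mathcal C$. The set $\bar{\mathcal Q}(\mathcal H)$ consists of the points which pass every row of $\mathcal H$. The ML and LP decoders minimize the same linear cost over these two sets. Over a field, we write $\bar{\mathcal Q}_{\rm all}(\mathcal C)$ for the polytope obtained by using all dual codewords as rows.

**Definition II.1.** A *representation* of $\mathcal C\subseteq\mathfrak R^E$ is a matrix $\mathcal H$, with columns indexed by a finite set $\mathcal I\supseteq E$, such that $\mathcal C$ consists of the restrictions to $E$ of the words satisfying all rows. The positions in $\mathcal I\setminus E$ are *auxiliary*. If there are none, $\mathcal H$ is a *parity-check matrix*. A representation is *exact* if every point of $\bar{\mathcal Q}(\mathcal H)$ restricts on $E$ to a point of $\mathcal K(\mathcal C)$.

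We use three known results. Matroid terminology follows [12].

**Theorem II.1** ([2, Section IX]). *Every cycle-free parity-check matrix is exact.*

This is stated in [2] for trees, and extends to forests one component at a time. By projection, every cycle-free representation is exact.

**Theorem II.2** ([3]; see also [5]). *The class of binary linear codes $\mathcal B$ with $\bar{\mathcal Q}_{\rm all}(\mathcal B)=\mathcal K(\mathcal B)$ is closed under puncturing, and contains the cycle code of every multigraph.*

**Theorem II.3** ([13]; see also [12]). *A matroid has no minor isomorphic to $U_{2,4}$ or $M(K_4)$ if and only if it is the cycle matroid of a multigraph with no $K_4$ minor.*

Such a matroid is called *series-parallel*. If it is nonempty, it has a circuit or a cocircuit of size at most two, since a nonempty simple graph with no $K_4$ minor has a vertex of degree at most two.

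**Example II.1.** Our running example is the *theta code*
$$
\Theta=\{(a_1,b_1,a_2,b_2,a_3,b_3)\in\mathfrak R^6:\ s_1=s_2=s_3\},\qquad s_i=a_i-b_i .
$$
With one auxiliary symbol $\chi$, it has the cycle-free representation $a_i-b_i-\chi=0$, $i=1,2,3$.

A check satisfied by $\Theta$ must be satisfied by the words with $a_i=b_i=1$ for one $i$ and zeros elsewhere, and by $(1,0,1,0,1,0)$. Hence the checks of $\Theta$ are
$$
s_1\alpha_1+s_2\alpha_2+s_3\alpha_3=0,\qquad\text{where }\alpha_1+\alpha_2+\alpha_3=0. \tag{1}
$$
Over a field, any two nonzero checks of this form share at least two positions. So $\Theta$ has no cycle-free parity-check matrix.

## III. Polytope Properties

Let $\delta_\alpha$ denote the point mass at $\alpha$. Let $u$ and $u^*$ be the uniform distributions on $\mathfrak R$ and $\mathfrak R\setminus\{0\}$, and put $v=\frac12\delta_0+\frac12u^*$.

**Lemma III.1.** *Let $h$ be a check with unit coefficients. A point $f$ passes $h$ in each of the following cases.*

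1. *Two positions of the support have marginal $u$.*
2. *We have $q\ge3$, and every marginal on the support is $\delta_0$, $v$ or $u^*$. Moreover, those different from $\delta_0$ number zero, or two with equal marginals, or at least three.*

*Proof.*

1) Choose all symbols independently, except one of the two uniform symbols, and solve the check for that one. It is uniform because the other one is.

2) Multiplication by a unit preserves the three distributions, so we may take all coefficients to be $1$. We also discard the positions with marginal $\delta_0$.

For each $t\ge2$ there are $t$ random elements with sum zero, each distributed as $u^*$. For $t=2$, take $(X,-X)$. For $t=3$, take a uniformly random zero-sum triple of nonzero elements; each nonzero value occurs in a given place in exactly $q-2>0$ such triples. For larger $t$, concatenate pairs and triples.

It therefore suffices to find a random set $S$ of positions, never of size one, which contains each position of type $u^*$ with probability $1$ and each position of type $v$ with probability $\frac12$. Let $N^*$ and $N$ be the sets of positions of these two types. If $|N^*|\ne1$, let $S$ be $N^*$ or $N^*\cup N$ with equal probability. If $|N^*|=1$, then $|N|\ge2$. Split $N$ into two nonempty parts, and let $S$ be the union of $N^*$ with a uniformly chosen part. ∎

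## IV. Representations with Auxiliary Symbols

### A. The Matroid of a Code

**Definition IV.1.** A code $\mathcal C\subseteq\mathfrak R^E$ is *matroidal* if, for all $S\subseteq E$ and $e\in E$, the set $\{c_e: c\in\mathcal C,\ c|_S=0\}$ is either $\{0\}$ or $\mathfrak R$.

These are the linear almost affine codes of [14]. For such a code, define $r(S)$ by requiring $\mathcal C|_S$ to have $q^{r(S)}$ words. Then $r(S\cup e)-r(S)$ lies in $\{0,1\}$ and does not increase with $S$. Hence $r$ is the rank function of a matroid $M(\mathcal C)$.

An element $e$ lies in the closure $\operatorname{cl}(S)$ if and only if every codeword vanishing on $S$ vanishes at $e$. Puncturing and shortening preserve the matroidal property, and correspond to deletion and contraction. Over a field every code is matroidal, and $M(\mathcal C)$ is the column matroid of a generator matrix.

**Lemma IV.1.** *Every circuit $X$ of $M(\mathcal C)$ is the support of a check with unit coefficients satisfied by $\mathcal C$.*

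*Proof.* Write $X=S\cup\{e\}$ with $e\notin S$. Then $\mathcal C|_S=\mathfrak R^S$, and $c_e$ is a left-linear function of $c|_S$. So $c_e=\sum_{i\in S}c_ih_i$ for some $h_i\in\mathfrak R$.

For $i\in S$, a codeword vanishing on $X\setminus\{i\}$ vanishes at $i$. Thus $xh_i=0$ implies $x=0$. In a finite ring this makes $h_i$ a unit. ∎

### B. Classification

Let $\mathcal H$ be a representation with unit coefficients. Call $T\subseteq\mathcal I$ *closed* if no row has exactly one position of its support outside $T$; that is, the complement of $T$ is a stopping set.

The smallest closed set containing $S$ is written $\langle S\rangle$. It is obtained from $S$ by repeatedly adding a position which is the only one of some row not yet included. Consequently, a word which satisfies all rows and vanishes on $S$ also vanishes on $\langle S\rangle$.

**Theorem IV.2.** *Let $q\ge3$. The following are equivalent for a code $\mathcal C$ over $\mathfrak R$.*

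1. *$\mathcal C$ has an exact representation with unit coefficients.*
2. *$\mathcal C$ is matroidal and $M(\mathcal C)$ is series-parallel.*
3. *$\mathcal C$ has a cycle-free representation with unit coefficients.*

*Moreover, every exact representation with unit coefficients satisfies*
$$
\operatorname{cl}(S)=\langle S\rangle\cap E\qquad\text{for all }S\subseteq E. \tag{2}
$$

*Proof.*

*1) implies 2).* Let $S\subseteq E$. Consider the point with marginal $\delta_0$ on $\langle S\rangle$ and $u$ elsewhere. It passes every row, by Lemma III.1(1). By exactness, there is a random codeword which vanishes on $S$ and is uniform at each position of $E\setminus\langle S\rangle$. On the other hand, every codeword vanishing on $S$ vanishes on $\langle S\rangle\cap E$. Hence $\mathcal C$ is matroidal and (2) holds.

Suppose that contracting $Z$ in $M(\mathcal C)$ and restricting to $X$ gives $U_{2,4}$ or $M(K_4)$. Choose $e_1,e_2,e_3\in X$ as follows: any three elements in the first case, and the three edges at a vertex in the second. In both cases, any two of them together with $Z$ span an element of $X'=X\setminus\{e_1,e_2,e_3\}$.

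Let $T=\langle Z\rangle$. The minor has no loops, so $T\cap X=\emptyset$ by (2). Form a graph on $\mathcal I\setminus T$ by joining two positions whenever they are the only positions outside $T$ of some row. If $e,e'\in X$ lie in one component, then $e'\in\langle Z\cup e\rangle$. The minor has no parallel elements, so (2) gives $e=e'$.

Define $f_i=\delta_0$ on $T$, $f_i=v$ on the components of $e_1,e_2,e_3$, and $f_i=u^*$ elsewhere. By Lemma III.1(2), $f$ passes every row. Exactness gives a random codeword which vanishes on $Z$, is nonzero at every position of $X'$, and vanishes at each $e_j$ with probability $\frac12$.

Three events of probability $\frac12$ cannot be pairwise disjoint. So, with positive probability, the codeword vanishes at two of the $e_j$, and hence at an element of $X'$. This is a contradiction, and Theorem II.3 applies.

*2) implies 3).* We use induction on $|E|$, the empty code being trivial.

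If $e$ is a loop or a coloop, represent the code punctured at $e$. Then add the symbol $c_e$, with the check $c_e=0$ in the first case and with no check in the second. If $\{e,e'\}$ is a circuit, represent the code punctured at $e$, and attach $c_e$ to $c_{e'}$ by the check of Lemma IV.1.

In the remaining case there is a cocircuit $\{e,e'\}$. Some circuit contains $e$, and it must then contain $e'$. After right multiplication by a unit, its check has the form $c_e+c_{e'}\alpha+\dots=0$, with $\alpha$ a unit.

There are exactly $q$ codewords supported in $\{e,e'\}$. They satisfy $c_e+c_{e'}\alpha=0$, so they are all the solutions of this equation. Therefore, replacing $(c_e,c_{e'})$ by $(c_e+c_{e'}\alpha,\,0)$ does not affect whether a word lies in $\mathcal C$.

Take a cycle-free representation of the code shortened at $e'$. Rename its symbol in position $e$ as $\chi$, and make it auxiliary. Add two new symbols $c_e,c_{e'}$ and the check $c_e+c_{e'}\alpha-\chi=0$. None of these operations creates a cycle.

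*3) implies 1).* This is Theorem II.1. ∎

For $M(K_4)$, the point used in the first part is modelled on the familiar half-integral solution of the cycle relaxation for graph partitioning (compare [11]).

**Corollary IV.3.** *Let $q\ge3$. If a code of length $n$ with $q^k>1$ codewords has an exact representation with unit coefficients, then its minimum distance is at most $2n/(k+1)$.*

*Proof.* The matroid of the code is the cycle matroid of a connected multigraph with $k+1$ vertices and $n$ edges. Some vertex meets at most $2n/(k+1)$ edges other than loops. The remaining edges do not span the matroid, so a nonzero codeword vanishes on all of them. ∎

This is essentially the bound of Etzion, Trachtenberg and Vardy [15] for cycle-free codes. It fails for $q=2$, where cycle codes of graphs of large girth have fixed positive rate and unbounded distance. It also shows that the $[11,6,5]$ ternary Golay code simulated in [2] has no exact representation.

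## V. A Pseudocodeword of the Theta Code

The theta code has an exact representation. We now show that, over almost every ring, its auxiliary symbol cannot be replaced by redundant checks with unit coefficients. We begin with an additive lemma.

**Lemma V.1.** *Let $G$ be a finite abelian group which is $\mathbb Z_4$ or has order at least $5$. There are $A\subseteq G$ and $w\in G$ such that $w\notin A-A$ and $|A-A|>|G|/2$.*

*Proof.* The property passes from a quotient of $G$ to $G$ by taking preimages. According to its exponent, $G$ has one of the following quotients.

- For $\mathbb Z_m$ with $m\ge4$, take $w=\lfloor m/2\rfloor$ and $A=\{0,\dots,w-1\}$. Then $|A-A|=2w-1>m/2$.
- For $\mathbb Z_2^3$ or $\mathbb Z_3^2$, let $A$ consist of zero and the standard basis vectors, and let $w$ be the all-one vector. Then $|A-A|=7$.

In each case $w\notin A-A$. ∎

**Proposition V.2.** *Suppose that $\mathfrak R$ is neither $\mathbb F_2$ nor $\mathbb F_4$. There is a point outside $\mathcal K(\Theta)$ which passes every check of $\Theta$ with unit coefficients.*

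*Proof.* Given the six marginals, let $D_i$ be the set of distributions of $s_i=a_i-b_i$ over all couplings of $a_i$ and $b_i$. Any joint distribution of $(s_1,s_2,s_3)$ with marginals in $D_1,D_2,D_3$ extends to a coupling of the six symbols, by choosing the three pairs conditionally independently.

If exactly one coefficient in (1) is zero, a check with unit coefficients says that two of the $s_i$ are equal. So it suffices to arrange the following.

- **(T1)** Any two of $D_1,D_2,D_3$ intersect.
- **(T2)** $D_1\cap D_2\cap D_3=\emptyset$.
- **(T3)** For all units $\alpha_1,\alpha_2,\alpha_3$ with sum zero, some joint distribution with marginals in $D_1,D_2,D_3$ satisfies (1).

We distinguish three cases, according to the additive group of $\mathfrak R$.

*Case 1: the group is $\mathbb Z_4$ or has order at least $5$.* Take $A$ and $w$ from Lemma V.1. Then $w\ne0$ and $\pm w\notin A-A$. Put $\nu=\frac12\delta_w+\frac12\delta_{-w}$, and let $V\sim u$ and $W\sim\nu$ be independent.

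For the first pair, write each $t\in\mathfrak R$ as $x_t-y_t$ with $y_t\in A$, choosing also $x_t\in A$ whenever $t\in A-A$. Let $(a_1,b_1)$ be $(x_V,y_V)$ or $(y_V,x_V)$ with equal probability. The two symbols have a common marginal $\mu$, and their difference is uniform. We use $\mu$ for both, so that $u,\delta_0\in D_1$. Also,
$$
\mu(\mathfrak R\setminus A)=\frac{q-|A-A|}{2q}<\frac14 .
$$
If $s_1=\pm w$, then $a_1$ or $b_1$ lies outside $A$. Thus every coupling satisfies
$$
\Pr(s_1\in\{w,-w\})<\tfrac12. \tag{3}
$$

For the second pair, let $a_2\sim\frac12\nu+\frac12u$ and $b_2\sim\frac12\delta_0+\frac12u$. The equal mixture of $(W,0)$ and $(V+W,V)$ shows that $\nu\in D_2$. The equal mixture of $(W,V)$ and $(V,0)$ shows that $u\in D_2$. At each ring element, the smaller of the two marginal probabilities is $1/(2q)$. Thus every coupling satisfies
$$
\Pr(s_2=0)\le\tfrac12. \tag{4}
$$

For the third pair, let $a_3$ and $b_3$ be uniform on $\{0,w\}$. Then $\delta_0,\nu\in D_3$, and every member of $D_3$ is supported on $\{0,w,-w\}$.

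The distributions $u$, $\delta_0$ and $\nu$ establish (T1). By (3) and (4), a common member of the three sets would have total mass less than one, which gives (T2). Finally, $u\in D_1\cap D_2$, so (T3) follows from Lemma III.1(1).

*Case 2: the group is $\mathbb Z_2^2$.* The ring is commutative and is not a field, so it has the quotient $\mathbb F_2$. Three units cannot then sum to zero, and (T3) is vacuous.

Choose distinct $t_1,t_2,t_3\in\mathfrak R$. For $\{i,j,l\}=\{1,2,3\}$, let $a_i$ be uniform on $\{t_j,t_l\}$ and $b_i$ be uniform on $\{0,t_j+t_l\}$. Then $D_i$ consists of all distributions on $\{t_j,t_l\}$. This gives (T1) and (T2).

*Case 3: $\mathfrak R=\mathbb Z_3$.* Let $a_i=i+z_i$ and $b_i=-z_i'$, where each of $z_i,z_i'$ equals $1$ with probability $\frac13$ and $0$ otherwise. Then $s_i\equiv i+N_i$, where $N_i=z_i+z_i'$ is regarded as an integer. The possible distributions of $N_i$ are exactly those on $\{0,1,2\}$ with mean $\frac23$.

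For (T1), read indices modulo $3$. Let $(N_i,N_{i+1})$ be $(1,0)$ with probability $\frac23$ and $(0,2)$ otherwise. Then $s_i=s_{i+1}$.

For (T3), the only check to consider is $s_1+s_2+s_3=0$. Let $(N_1,N_2,N_3)$ be $(1,1,1)$ with probability $\frac23$ and $(0,0,0)$ otherwise.

For (T2), note that $s_1=s_2=s_3$ forces the $N_i$ to be distinct. Their sum would then always be $3$, whereas its mean is $2$. ∎

## VI. Exact Parity-Check Matrices

We need a fact about graphs. The graphs concerned are the ring graphs of [16]; a short proof is included in the Appendix.

**Lemma VI.1.** *Let $\Gamma$ be a simple graph with no $K_4$ minor and no induced subdivision of $K_{2,3}$. Then the bipartite incidence graph between the edges and the chordless cycles of $\Gamma$ is a forest.*

We can now prove the main result.

**Theorem VI.2.** *Let $\mathfrak R$ be a finite ring other than $\mathbb F_2$ and $\mathbb F_4$. Let $\mathcal H$ be a parity-check matrix of $\mathcal C$ with unit coefficients, all of whose rows have weight at least three. Then $\mathcal H$ is exact if and only if some subset of its rows is a cycle-free parity-check matrix of $\mathcal C$.*

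*Proof.* If $\mathcal H_0$ is such a subset, then
$$
\mathcal K(\mathcal C)\subseteq\bar{\mathcal Q}(\mathcal H)\subseteq\bar{\mathcal Q}(\mathcal H_0)=\mathcal K(\mathcal C)
$$
by Theorem II.1.

Conversely, suppose that $\mathcal H$ is exact. By Theorem IV.2, $\mathcal C$ is matroidal and $M(\mathcal C)=M(\Gamma)$ for a multigraph $\Gamma$ with no $K_4$ minor. By (2), the flats are exactly the closed sets. Every set of size at most one is closed, because the rows have weight at least three. Hence $\Gamma$ is simple.

We use the following observation twice:

> $(\ast)$ If $F$ is a flat, and a point on $F$ passes every row supported in $F$, then this point lies in $\mathcal K(\mathcal C|_F)$.

Indeed, extend the point by $u$ outside $F$. Every other row has at least two positions outside $F$, so the extension lies in $\bar{\mathcal Q}(\mathcal H)=\mathcal K(\mathcal C)$. Recall also that the edge set of an induced subgraph is a flat.

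*Step 1: $\Gamma$ has no induced subdivision of $K_{2,3}$.* Suppose that $F$ is the edge set of one. Choose two edges on each of its three paths, and let $Z$ consist of the other edges of $F$. Shortening $\mathcal C|_F$ on $Z$ gives a code $\mathcal C'$ with matroid $M(K_{2,3})$. Call its symbols $a_i,b_i$, with one pair for each path.

We claim that $\mathcal C'=\Theta$ after the symbols are multiplied on the right by suitable units. Such scaling affects neither exactness nor unit coefficients.

By Lemma IV.1, we may scale the first two pairs so that $a_1-b_1=a_2-b_2$ on $\mathcal C'$. The position of $a_1$ is not spanned by the last two pairs. So there is a codeword supported on the first pair with $a_1=1$, and it has $b_1=1$.

It follows that $a_1$ and $b_1$ have opposite coefficients in the check of the circuit formed by the first and third pairs. After scaling the third pair, this check reads $a_1-b_1=a_3-b_3$. Thus $\mathcal C'\subseteq\Theta$. Both codes have $q^4$ words, which proves the claim.

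Place the point of Proposition V.2 on the six chosen positions, and $\delta_0$ on $Z$. A row supported in $F$ becomes a check of $\Theta$ with unit coefficients when the positions of $Z$ are removed. So the point passes all such rows, and by $(\ast)$ it lies in $\mathcal K(\mathcal C|_F)$. Its restriction to the six positions then lies in $\mathcal K(\Theta)$, a contradiction.

*Step 2: every chordless cycle $X$ is the support of a row.* The set $X$ is both a flat and a circuit, and $\mathcal C|_X\ne\mathfrak R^X$. By $(\ast)$, some row is supported in $X$. The support of a row is dependent, so this support equals $X$.

*Step 3: these rows suffice.* Let $\mathcal H_0$ contain one row for each chordless cycle, say $m_0$ rows in all. It is cycle-free by Step 1 and Lemma VI.1. The chordless cycles span the binary cycle space of $\Gamma$, so $m_0\ge|E|-r(E)$.

Root each component of the Tanner graph of $\mathcal H_0$ at a symbol, and designate one child of every check. The other $|E|-m_0$ symbols determine the designated ones, working down from the roots. Hence at most $q^{r(E)}=|\mathcal C|$ words satisfy $\mathcal H_0$. All codewords do, so $\mathcal H_0$ is a parity-check matrix of $\mathcal C$. ∎

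Over a field, the resulting classification of codes needs no assumption on weights.

**Corollary VI.3.** *A linear code over $\mathbb F_q$, $q\ne2,4$, has an exact parity-check matrix if and only if it has a cycle-free parity-check matrix.*

*Proof.* One direction is Theorem II.1. For the other, let $\mathcal H$ be exact for $\mathcal C$. Delete the positions which are identically zero, and keep one position from each class of proportional positions. The resulting code $\mathcal C'$ has no dual codeword of weight one or two. Let $\varphi$ be the linear map on words which restores the deleted positions, so that $\varphi(\mathcal C')=\mathcal C$.

Let $f'\in\bar{\mathcal Q}_{\rm all}(\mathcal C')$. Each coordinate of $\varphi(c')$ depends on at most one coordinate of $c'$. So the marginals $f$ of $\varphi(c')$ are the same for all couplings $c'$ of $f'$.

A row of $\mathcal H$, composed with $\varphi$, is a check of $\mathcal C'$. Therefore $f$ passes every row, and $f\in\mathcal K(\mathcal C)$. It follows that $f'\in\mathcal K(\mathcal C')$.

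Theorem VI.2, applied to the matrix of all nonzero dual codewords of $\mathcal C'$, gives a cycle-free parity-check matrix of $\mathcal C'$. Each deleted position can be attached to it by a check of weight one or two. ∎

**Example VI.1.** Theorem VI.2 fails without unit coefficients. Let the rows of the binary matrix $\mathcal H_1$ be the seven nonempty edge cuts of $K_4$. This matrix is exact by Theorem II.2.

The matrix $2\mathcal H_1$ over $\mathbb Z_4$ constrains only the residues modulo $2$, so it is exact too. At least three of its rows are needed to define its code. Any three rows give a Tanner graph with nine vertices and at least nine edges, which contains a cycle.

## VII. The Quaternary Field

Let $\mathcal C$ be a linear code over $\mathbb F_4$, whose generator matrix has columns $g_i$. Write $\operatorname{Tr}(x)=x+x^2$. As in [8], we replace each symbol $c_i$ by the three bits $\operatorname{Tr}(\lambda c_i)$, $\lambda\neq0$. This gives a binary code $B(\mathcal C)$ with positions $(i,\lambda)$.

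We identify binary checks with their supports. A set $X$ is a check of $B(\mathcal C)$ if and only if $\sum_{(i,\lambda)\in X}\lambda g_i=0$. In particular, the three positions of one symbol form a check, which we call a *symbol check*.

The four field elements correspond to the four even-weight triples, which are affinely independent. Hence the map $f\mapsto x(f)$ from symbol marginals to bit marginals is an affine bijection onto the binary points which pass all symbol checks. It takes $\mathcal K(\mathcal C)$ onto $\mathcal K(B(\mathcal C))$.

For a check $h$, let $h^\perp$ be the code of all words satisfying $h$. The first part of the next lemma is a form of the known description of the quaternary single parity-check polytope [8], [9].

**Lemma VII.1.**

1. *A point $f$ passes $h$ if and only if $x(f)$ passes every check of $B(h^\perp)$.*
2. *The map $x$ takes $\bar{\mathcal Q}_{\rm all}(\mathcal C)$ onto $\bar{\mathcal Q}_{\rm all}(B(\mathcal C))$.*

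*Proof.*

1) Let $h$ have weight $d$. Arrange the bits $\operatorname{Tr}(\lambda h_ic_i)$, for $\lambda\ne0$ and $i$ in the support, in a $3\times d$ array. The words of $h^\perp$ give exactly the arrays whose rows and columns all have even weight. These form the cycle code of $K_{3,d}$.

Each position outside the support contributes the cycle code of three parallel edges. So $B(h^\perp)$ is the cycle code of a multigraph, and Theorem II.2 applies.

2) For $h\in\mathcal C^\perp$, every check of $B(h^\perp)$ is a check of $B(\mathcal C)$. Conversely, a check $X$ of $B(\mathcal C)$ is a check of $B(h^\perp)$ for the dual codeword $h_i=\sum_{\lambda:(i,\lambda)\in X}\lambda$. Now use part 1. ∎

**Definition VII.1.** A nonzero dual codeword $h$ is *essential* if $X_h=\{(i,h_i):h_i\ne0\}$ is both a circuit and a flat of the binary matroid $M(B(\mathcal C))$.

**Theorem VII.2.** *Let $\mathcal C$ be a linear code over $\mathbb F_4$.*

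1. *$\mathcal C$ has an exact parity-check matrix if and only if $M(\mathcal C)$ is series-parallel.*
2. *Suppose that $M(\mathcal C)$ is series-parallel and that no dual codeword has weight one or two. Then a parity-check matrix is exact if and only if its rows include a nonzero multiple of every essential dual codeword.*

*Proof.*

1) Necessity follows from Theorem IV.2. For sufficiency, the same theorem shows that $\mathcal C$ is obtained by puncturing a code $\tilde{\mathcal C}$ with a cycle-free parity-check matrix. Thus $\bar{\mathcal Q}_{\rm all}(\tilde{\mathcal C})=\mathcal K(\tilde{\mathcal C})$.

By Lemma VII.1, $B(\tilde{\mathcal C})$ belongs to the class in Theorem II.2. Hence so does its punctured code $B(\mathcal C)$. A second application of the lemma gives $\bar{\mathcal Q}_{\rm all}(\mathcal C)=\mathcal K(\mathcal C)$.

2) The vectors $\lambda g_i$ are nonzero and distinct, so $M(B(\mathcal C))$ is simple. Suppose first that the rows of $\mathcal H$ include the stated words, and let $f\in\bar{\mathcal Q}(\mathcal H)$. We show by induction on $|X|$ that $x(f)$ passes every nonempty check $X$ of $B(\mathcal C)$.

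- If $X$ is not a circuit, it is a disjoint union of smaller checks. Their couplings may be taken independently.
- If $X$ is a circuit but not a flat, choose $e\notin X$ in its closure. Then $X$ has a partition into $X_1,X_2$ such that $X_1\cup e$ and $X_2\cup e$ are checks. Both are smaller than $X$, since the matroid is simple. Take their couplings to be conditionally independent given a common bit at $e$.
- If $X$ is a circuit and a flat containing two positions of one symbol, it contains the third. It is then a symbol check. Any other such $X$ equals $X_h$ for an essential $h$, and $f$ passes $h$ by assumption.

By Lemma VII.1 and part 1, $f\in\bar{\mathcal Q}_{\rm all}(\mathcal C)=\mathcal K(\mathcal C)$.

Conversely, suppose that $h$ is essential and no nonzero multiple of it is a row. Consider the binary point with fixed bits of odd total parity on $X_h$, and uniform bits elsewhere. It fails $X_h$.

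Every other nonempty check of $B(\mathcal C)$ has at least two positions outside $X_h$, because $X_h$ is a circuit and a flat. So the point passes all those checks, by Lemma III.1(1). In particular it passes the symbol checks, and has the form $x(f)$.

For a row $h'$, the set $X_h$ is a check of $B(h'^\perp)$ only if $h$ is a multiple of $h'$. Lemma VII.1(1) therefore gives $f\in\bar{\mathcal Q}(\mathcal H)\setminus\mathcal K(\mathcal C)$. ∎

**Example VII.1.** The matroid of $\Theta$ is $M(K_{2,3})$, which is series-parallel. Over $\mathbb F_4$, the code has five nonzero checks up to scaling: three of weight four and two of weight six. Together they are exact, although $\Theta$ has no cycle-free parity-check matrix.

The three checks of minimal support are not enough, since they are passed by the point in Case 2 of Proposition V.2. Over every other nonbinary field, even the full dual code is not enough.

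## VIII. Decoder Performance

For two of the modulation schemes in [2], exactness can be read from the error rate. We give auxiliary symbols zero cost, and count a fractional output as an error.

**Proposition VIII.1.** *Let equiprobable codewords be sent over the additive white Gaussian noise channel at a fixed positive, finite signal-to-noise ratio, using $q$-ary orthogonal modulation, or ternary phase-shift keying when $q=3$. The LP decoder of a representation has the same codeword error rate as the ML decoder if and only if the representation is exact.*

*Proof.* For these channels, the cost vector is the image of the received vector under a surjective affine map to $\mathbb R^{(q-1)|E|}$. Whichever codeword is sent, it therefore has an everywhere positive density, and ties have probability zero. Apart from ties, the LP decoder is correct only when the ML decoder is, and the two agree if the representation is exact.

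If it is not exact, then by separation there is a cost vector for which the LP minimum is strictly below the minimum over $\mathcal K(\mathcal C)$. This remains true on an open set of cost vectors. Some codeword $c$ is the ML decision on a subset of positive measure. When $c$ is sent, the ML decoder is thus correct and the LP decoder incorrect with positive probability. ∎

In particular, for a ternary code with ternary phase-shift keying, no choice of redundant checks attains the ML error rate at even one signal-to-noise ratio, unless the code has a cycle-free Tanner graph.

## IX. Future Research

Our results over rings assume unit coefficients, and Theorem VI.2 does not cover rows of weight two. Example VI.1 shows that a classification with zero divisors must contain the binary theory. Such a classification would already be of interest for $\mathbb Z_4$.

Phase-shift keying with $q\ge4$ produces only a proper subspace of the cost vectors, so Proposition VIII.1 does not apply. It would be interesting to determine the codes for which LP and ML decoding agree on this subspace.

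Finally, Theorem IV.2 concerns auxiliary symbols from the code alphabet. If auxiliary states may consist of $t$ symbols, one may ask whether an exact representation still implies a cycle-free one with states of the same size.

## Appendix

### Proof of Lemma VI.1

We use induction on the number of vertices. If no two cycles share an edge, the claim is immediate. Otherwise, some vertices $x,y$ are joined by three internally disjoint paths.

The interiors of these paths lie in different components of $\Gamma-\{x,y\}$. If not, a shortest path in that graph joining two different interiors would complete a subdivision of $K_4$.

Suppose that $x$ and $y$ are not adjacent. Then all three interiors are nonempty. Choose a shortest $x$–$y$ path through each of the three components containing them. These paths form an induced subdivision of $K_{2,3}$, contrary to the hypothesis. Hence $xy$ is an edge.

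At least two of the original paths have nonempty interiors, so $\Gamma-\{x,y\}$ is disconnected. Thus $\Gamma$ is the union of two proper induced subgraphs whose intersection is the edge $xy$. Every chordless cycle lies in exactly one of them, since a cycle entering both sides would have $xy$ as a chord.

By induction, the incidence graphs of the two subgraphs are forests. The incidence graph of $\Gamma$ is obtained by identifying these forests at the single vertex representing $xy$, and is again a forest. ∎
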